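# On the Optimal Summation of a Divergent Differential Parametrization of an Euler-Bernoulli Beam

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the feedforward control of a cantilever beam actuated by a moment at its free end. Kolar, Gehring and Schöberl parametrized the beam by the bending moment at the clamped end. They evaluated the resulting divergent series by least term summation and expected other methods to do better. We determine how much better, for the usual Gevrey transition of order $\gamma>1$ and transition times $T\to\infty$. The maximal tracking error is described by an explicit quantity $L$ proportional to $T^{1/\gamma}$. The error of their least term rule is at least a power of $1/T$. The best truncation at a time-independent order has error $e^{-(\cos(\pi/2\gamma)+o(1))L}$. An explicit weighted mean of the partial sums has error $e^{-(1+o(1))L}$, and no input of subexponential growth has a better exponent. We also find the optimal exponent for constant-coefficient formulas in which the number of derivatives is proportional to $L$. For $\gamma<2$, the error $e^{-(1+o(1))L}$ is attained by a flat parametrization, which leaves the beam exactly at rest.

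## 1 Introduction

Flatness-based motion planning computes the input of a distributed-parameter system as a series in the derivatives of a reference trajectory. Convergent series are available for many beam models (e.g. [2], and recently [3]), but their parametrizing outputs need not be the quantities one wishes to prescribe. For a cantilever actuated by a tip moment, Kolar, Gehring and Schöberl [1] prescribe the bending moment at the clamped end instead. Their series diverges. Following Laroche, Martin and Rouchon [4], they stop it at a least term, and their simulations show small deviations that decrease with the transition time $T$. They expect a further improvement from methods such as the approximate $k$-sums of [5], [6].

Two classical facts bear on this question. A zero in the right half-plane limits the tracking accuracy (e.g. [8]), and exact tracking is recovered by an input that starts in the infinite past [9]. Neither fact says what can be computed from finitely many derivatives of the reference at the current time. For the heat equation, Davron and Lissy [7] recently characterized the exactly trackable outputs by Gevrey norms, but their transfer function has no zeros. For the divergent beam series, we know of no earlier error bound.

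In this paper, we find the best possible exponential rate and a summation that attains it. Consider the reference of Gevrey order $\gamma=1+1/\sigma$ used in [1], let $T\to\infty$, and set
$$L=(1+\sigma)\Big(\frac{\pi^2T}{2\sigma}\Big)^{1/\gamma}.\tag{1}$$
The main result (Theorems 8 and 9) is that the best constant-coefficient formula with $N\sim\nu L$ derivatives has the error $e^{-(I(\nu)+o(1))L}$, where the explicit function $I$ increases from $0$ to $1$. A convex combination of the partial sums, with weights from a three-term recurrence, attains this rate. The limiting exponent $1$ is optimal among all inputs of subexponential growth.

We then compare with the established methods. For the value $\sigma=1.1$ of [1], their least term rule has an error of at least $cT^{-13/2}$, and the best time-independent truncation has the exponent $\cos(\pi/2\gamma)\approx0.68$. Suitably tuned $k$-sums come arbitrarily close to the exponent $1$. This confirms the expectation of [1] for large $T$.

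The function $I$ comes from the potential theory of exponential weights [10], in the form of an integral of Green functions as in [11]. The link between such integrals and slowly varying recurrences is also known [12]. We prove the estimates we need directly.

**Notation.** We fix $\sigma>0$ and put
$$\gamma=1+1/\sigma,\qquad \rho=1/\gamma,\qquad \kappa=\cos(\pi\rho/2),\qquad p=\pi^2/2 .$$
The Laplace transform is $\hat f(s)=\int_{\mathbb R}e^{-st}f(t)\,dt$, and $x=s/p$ is the scaled frequency. Powers are principal, so that $\operatorname{Re}x^\rho\ge\kappa|x|^\rho$ for $\operatorname{Re}x\ge0$, with equality on the imaginary axis. The positive constants $c,C$ depend only on $\sigma$ and on fixed auxiliary parameters.

## 2 The Tracking Problem for the Bending Moment at the Clamped Boundary

We consider the normalized beam
$$\partial_t^2w=-\partial_z^4w,\qquad w(0,t)=\partial_zw(0,t)=\partial_z^3w(1,t)=0,\qquad \partial_z^2w(1,t)=u(t),$$
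with $w=0$ for $t<0$. The output is $m(t)=\partial_z^2w(0,t)$. An *input* is a function $u$ that vanishes for $t<0$ and has subexponential growth, meaning that $e^{-\varepsilon t}u\in L^1$ for all $\varepsilon>0$.

Let $\mathcal A=\partial_z^4$ be the positive definite clamped-free operator on $L^2(0,1)$. For smooth $u$, the function $v=w-\frac12z^2u$ solves $\ddot v+\mathcal Av=-\frac12z^2\ddot u$. Integration by parts gives $m=u-\int_0^1z\,\partial_t^2w\,dz$. Hence
$$m=u-\tfrac18\ddot u+K*u^{(4)},\qquad K(t)=\big\langle z,\mathcal A^{-1/2}\sin(\mathcal A^{1/2}t)\tfrac12z^2\big\rangle\,\mathbf 1_{t\ge0},\tag{2}$$
and $K$ is bounded. For general inputs, (2) defines $m$ as a distribution.

Solving the transformed boundary value problem gives $D\hat m=Z\hat u$ for $\operatorname{Re}s>0$, where, with $s=2\lambda^2$,
$$Z(s)=\cosh\lambda\cos\lambda=\sum_{k\ge0}\frac{(-1)^ks^{2k}}{(4k)!},\qquad D(s)=\frac{\cosh^2\lambda+\cos^2\lambda}{2}=1+\frac12\sum_{k\ge1}\frac{4^ks^{2k}}{(4k)!}.$$
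The zeros of $Z$ are the simple zeros $\pm p_j$, where $p_j=(2j+1)^2p$ and $j\ge0$. The function $D$ does not vanish there. The known flat parametrization ([2], [1, Section 4.1]) has
$$u=D(\partial_t)f,\qquad m=Z(\partial_t)f.\tag{3}$$
It converges if $f$ is Gevrey of order less than $2$, and the beam is at rest on every interval where $f$ is constant.

The formal parametrization by the bending moment is the Taylor series of
$$H(s)=\frac{D(s)}{Z(s)}=\frac12\Big(\frac{\cosh\lambda}{\cos\lambda}+\frac{\cos\lambda}{\cosh\lambda}\Big)=\sum_{k\ge0}h_ks^{2k}.$$
In the notation of [1], $h_k=\beta_{2k}=\mu_k/2$. (The final formulas for $u$ in [1] are printed without this factor $1/2$, which the steady state requires.) All $h_k$ are positive, because $H$ is the even part in $s$ of $\cosh\lambda\sec\lambda$. The partial sums along a trajectory $y$ are
$$S_n(t)=\sum_{k=0}^nh_ky^{(2k)}(t).$$

**Definition 1.** A *reference* of duration $T\ge1$ is a smooth real function $y$ that vanishes for $t\le0$ and is constant for $t\ge T$. The *tracking error* of an input is
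$$J(u)=\|m-y\|_{L^\infty(\mathbb R)},$$
with $J(u)=\infty$ if $m$ is not a bounded function. With the entire function $Y(s)=s\hat y(s)$, the transform of $\dot y$, we set for $L>0$
$$\|y\|_L=\sup_{\omega\in\mathbb R}|Y(ip\omega)|\,e^{\kappa L|\omega|^\rho}.$$

Thus $J$ includes the residual vibration after time $T$. A reference is Gevrey of order $\gamma$ exactly when $\|y\|_L<\infty$ for some $L>0$. We write $e=m-y$, so that $|\hat e(s)|\le J(u)/\operatorname{Re}s$ for $\operatorname{Re}s>0$.

The functions $Y(s)$ and $e^{-sT}Y(-s)$ are bounded in the right half-plane. Since $\rho<1$, the Phragmén-Lindelöf principle applies to their products with $e^{Lx^\rho}$ and gives
$$|Y(s)|,\ |e^{-sT}Y(-s)|\le\|y\|_L\,e^{-L\operatorname{Re}x^\rho},\qquad\operatorname{Re}s\ge0.\tag{4}$$

The *standard reference* is $y(t)=\Phi_\sigma(t/T)$. Here $\Phi_\sigma$ rises from $0$ to $1$ on $[0,1]$, and its derivative there is proportional to $e^{-g}$ with $g(\tau)=\tau^{-\sigma}(1-\tau)^{-\sigma}$. For this reference, $L$ always denotes (1), and limits are taken as $T\to\infty$.

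We use the following compactness theorem [13, Theorem 4.1.9]. Suppose that subharmonic functions $v_j$ on a domain are locally uniformly bounded above and do not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$, and along it $\limsup v_j\le v$ at every point.

**Lemma 2.** *The standard reference satisfies $\|y\|_L\le C$ and $Y(p)=e^{-(1+o(1))L}$. Moreover,*
$$L^{-1}\log|Y(px)|\to-\operatorname{Re}x^\rho\quad\text{in }L^1_{\rm loc}(\{\operatorname{Re}x>0\}).$$

*Proof.* We have $Y(s)=c\int_0^1e^{-sT\tau-g(\tau)}d\tau$, and for $\omega>0$
$$\min_{r>0}\,(r^{-\sigma}+pT\omega r)=L\omega^\rho.\tag{5}$$
For $s=ip\omega$, replace $[0,1]$ by the legs of the isosceles triangle below it with base angles $\vartheta=\pi/(2+2\sigma)$. This is allowed because $\sigma\vartheta<\pi/2$. Note that $\sin\vartheta=\cos\sigma\vartheta=\kappa$.

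On the left leg $\tau=re^{-i\vartheta}$, we have $g=\tau^{-\sigma}+\sigma\tau^{1-\sigma}(1+O(r))$. The second term has positive real part for small $r$, since $|1-\sigma|\vartheta<\pi/2$. Therefore
$$\operatorname{Re}(sT\tau+g)\ge\kappa(r^{-\sigma}+pT\omega r)-C\ge\kappa L\omega^\rho-C.$$
The reflection $\tau\mapsto1-\bar\tau$ gives the same bound on the right leg, and conjugation covers $\omega<0$. So $\|y\|_L\le C$, and $Y(p)\le Ce^{-L}$ by (4).

Let $r_*\to0$ be the minimizer in (5) for $\omega=1$. Integrating only over $[r_*,r_*+1/T]$ gives $Y(p)\ge e^{-(1+o(1))L}$.

Finally, the subharmonic functions $L^{-1}\log|Y(px)|+\operatorname{Re}x^\rho$ are at most $C/L$ and tend to $0$ at $x=1$. Every limit provided by the compactness theorem is nonpositive and vanishes at $1$. It is therefore zero by the maximum principle. ∎

Next we describe the remainders of the Taylor series, uniformly in their order.

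**Lemma 3.** *Let $F=H$ or $F=1/Z$, and let $F_n$ be its Taylor polynomial of degree $2n$. Then $F$ is holomorphic and bounded on the strip $|\operatorname{Re}s|\le2$. There are constants $r_j$ with $r_0\ne0$ such that, for each $\theta\in(0,1)$,*
$$F(s)-F_n(s)=\sum_{p_j\le2p/\theta}r_j\frac{(s/p_j)^{2n+2}}{1-(s/p_j)^2}+O\big(|\theta x|^{2n+2}\big)\tag{6}$$
*uniformly in $n\ge0$ and on the strip.*

*Proof.* Write $\lambda=a+ib$. On the strip, $|a^2-b^2|\le1$, so $|a|$ and $|b|$ differ by at most $1$. The strip contains no pole, and boundedness follows from
$$\sinh|a|\le|\cosh\lambda|\le\cosh a,\qquad \sinh|b|\le|\cos\lambda|\le\cosh b.$$

Subtract from $F$ the principal parts $r_j/(1-(s/p_j)^2)$ with $p_j\le2p/\theta$. Their Taylor remainders form the sum in (6). The difference is even, bounded on the strip, and holomorphic on the closed disc $|\theta x|\le2$. Its Taylor terms are therefore $O(|\theta x/2|^{2k})$. If $|\theta x|\le1$, sum the terms with $k>n$. Otherwise, bound the difference and its Taylor polynomial separately. ∎

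For a reference $y$, define $u^*$ as $y$ plus the inverse transform of $(H-1)Y/s$. The latter function is holomorphic and rapidly decreasing on the strip. Hence $u^*$ is smooth and bounded, and $\hat u^*=H\hat y$ for $0<\operatorname{Re}s<2$. This is the stable inverse in the sense of [9]. It is in general not an input, because it does not vanish for $t<0$, but every accurate input is close to it.

**Lemma 4.** *For every reference, every input $u$ and every $t_0\ge0$,*
$$\|u-u^*\|_{L^2(t_0,t_0+1)}\le CJ(u).$$

*Proof.* Assume $J(u)<\infty$, and split $e=e_-+e_+$ into its parts on $[0,t_0]$ and $(t_0,\infty)$. On $\operatorname{Re}s=1$ we have $\hat u-\hat u^*=H\hat e$. So $u-u^*=d_-+d_+$ with $\hat d_\pm=H\hat e_\pm$.

The function $H\hat e_-$ is holomorphic on the strip and uniformly square integrable on its vertical lines. It can therefore also be inverted along $\operatorname{Re}s=-1$. Plancherel's theorem on the lines $\operatorname{Re}s=\pm1$ gives
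$$\|\exp(\mp(t-t_0))\,d_\pm\|_{L^2}\le C\|\exp(\mp(t-t_0))\,e_\pm\|_{L^2}\le CJ(u).\qquad∎$$

## 3 Derivation of an Optimal Summation

We begin with the limit imposed by the first zero. The argument is the classical one (cf. [8]).

**Lemma 5.** *Every input satisfies $J(u)\ge|Y(p)|$.*

*Proof.* Since $Z(p)=0\ne D(p)$, we have $\hat m(p)=0$. Hence $|Y(p)|=p|\hat e(p)|\le J(u)$. ∎

To reach this limit, we average the partial sums. A nonzero polynomial $Q(x)=\sum_nq_nx^{2n}$ with $q_n\ge0$ defines the mean $F_Q=\sum_nq_nF_n/Q(1)$ and the input
$$u_Q=H_Q(\partial_t)y=\frac{\sum_nq_nS_n}{\sum_nq_n}.\tag{7}$$
If $y$ is Gevrey of order $\gamma<2$, we can also insert $f=(1/Z)_Q(\partial_t)y$ into (3). We denote the resulting input by $\tilde u_Q$. In the classification of [1], this is the flat parametrization whose design sequence is given by
$$2\sum_kc_{k,0}s^{2k}=Z(s)\,(1/Z)_Q(s).$$
As $f=y$ outside $(0,T)$, the input $\tilde u_Q$ brings the beam exactly to the equilibrium $\frac12y(T)z^2$ at time $T$.

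**Lemma 6.** *Let $\|y\|_L<\infty$ and $0<\ell\le L-1$. Suppose that $|Q(i\omega)|\le Ae^{\kappa\ell|\omega|^\rho}$ for all real $\omega$, and put $M=\|y\|_LA/Q(1)$. Then $J(u_Q)\le CTM$. If in addition $\gamma<2$ and $\ell\le L-1-3/\kappa$, then $J(\tilde u_Q)\le CM$.*

*Proof.* The maximum principle gives $|Q(x)|\le Ae^{\ell\operatorname{Re}x^\rho}$ for $\operatorname{Re}x\ge0$. Multiply (6) by $q_n$ and sum over $n$:
$$Q(1)(F-F_Q)=\sum_jr_j\frac{(s/p_j)^2}{1-(s/p_j)^2}\,Q(s/p_j)+O\big(|x|^2Q(\theta|x|)\big).$$
Choose $\theta=\kappa^\gamma$, so that $(\theta|x|)^\rho\le\operatorname{Re}x^\rho$. Since $p_j\ge p$, we obtain
$$|F-F_Q|\le C|s|^2\frac{A}{Q(1)}e^{\ell\operatorname{Re}x^\rho},\qquad0\le\operatorname{Re}s\le1.\tag{8}$$

The difference $d=u_Q-u^*$ has the transform $(H_Q-H)Y/s$. By (4), (8) and the evenness of $H_Q-H$,
$$|\hat d(s)|,\ |e^{-sT}\hat d(-s)|\le CM|s|e^{-\kappa|x|^\rho},\qquad0\le\operatorname{Re}s\le1.$$
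Inversion along the lines $\operatorname{Re}s=1,0,-1$ yields
$$|d^{(j)}(t)|\le CM\min(e^t,1,e^{T-t}),\qquad0\le j\le4.$$
On $\operatorname{Re}s=1/2$ we have $\hat e=(Z/D)\hat d$. So (2) gives $e=d-\frac18\ddot d+K*d^{(4)}$. Since $K$ is bounded, $J(u_Q)\le CTM$.

For $\tilde u_Q$, the error is supported in $[0,T]$ and has the transform $Z\,\big((1/Z)_Q-1/Z\big)\,Y/s$. Because $\rho>1/2$,
$$|Z(ip\omega)|\le e^{\sqrt{p|\omega|}}\le Ce^{3|\omega|^\rho}.$$
Hence (8) gives $|\hat e(ip\omega)|\le CM|\omega|e^{-\kappa|\omega|^\rho}$, and Fourier inversion completes the proof. ∎

It remains to make $Q(1)/A$ as large as possible. Passing to inverse functions turns the following two integrals into the beta integrals of $\sinh^{-\rho}$ and $\cosh^{-\rho}$ over $(0,\infty)$. With Euler's reflection formula, this gives
$$B:=\int_0^\infty\operatorname{arsinh}(t^{-\gamma})\,dt=\frac{\Gamma(\frac\rho2)\Gamma(\frac{1-\rho}2)}{2\sqrt\pi},\qquad\int_0^1\operatorname{arcosh}(t^{-\gamma})\,dt=\kappa B.\tag{9}$$
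We define
$$I(\nu)=\int_0^\nu\operatorname{arsinh}\big((Bt)^{-\gamma}\big)\,dt.\tag{10}$$
This function increases strictly to $I(\infty)=1$, and $1-I(\nu)\le C\nu^{-1/\sigma}$. For a parameter $\ell\ge2$, the weights are generated by
$$Q_{-1}=0,\qquad Q_0=1,\qquad Q_j(x)=\frac{2x}{a_j}Q_{j-1}(x)+Q_{j-2}(x),\qquad a_j=\Big(\frac{Bj}{\ell}\Big)^\gamma.\tag{11}$$
For even $N$, the polynomial $Q_N$ is even, has degree $N$, and has nonnegative coefficients.

**Lemma 7.** *For all even $N\ge2$ and all real $\omega$,*
$$|Q_N(i\omega)|\le C\ell^{3/2}e^{\kappa(\ell+1)|\omega|^\rho},\qquad Q_N(1)\ge\ell^{-C}e^{\ell I(N/\ell)}.$$

*Proof.* Let $\omega>0$, $\tau=\ell\omega^\rho/B$ and $\xi_j=(\tau/j)^\gamma$. The real numbers $U_j=i^{-j}Q_j(i\omega)$ satisfy $U_j=2\xi_jU_{j-1}-U_{j-2}$.

For $1\le j\le\tau$, write $\xi_j=\cosh\alpha_j$ with $\alpha_j\ge0$ decreasing. In this range $U_j\ge U_{j-1}\ge0$ by induction, and
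$$U_j-e^{-\alpha_j}U_{j-1}=e^{\alpha_j}\big(U_{j-1}-e^{-\alpha_j}U_{j-2}\big).$$
As $e^{-\alpha_j}\ge e^{-\alpha_{j-1}}$, induction bounds the left side by $e^{\alpha_1+\dots+\alpha_j}$. By monotonicity and (9), this exponent is at most $\kappa B\tau$. Hence
$$0\le U_j\le(1+\tau)e^{\kappa B\tau},\qquad j\le\tau.$$
The two further steps up to $j_0=\lfloor\tau\rfloor+2$ have $\xi_j<1$ and increase the bound on $|U_j|$ by a factor of at most $9$.

For $j\ge j_0$, consider the Turán-type form
$$W_j=U_j^2+U_{j-1}^2-2\xi_jU_jU_{j-1}\ge(1-\xi_j)(U_j^2+U_{j-1}^2).$$
The recurrence gives
$$W_{j+1}=W_j+2(\xi_j-\xi_{j+1})U_jU_{j-1}\le W_j\,\frac{1-\xi_{j+1}}{1-\xi_j}.$$
So $W_j/(1-\xi_j)$ is nonincreasing. Since $1-\xi_{j_0}\ge1/j_0$, we get $U_j^2\le j_0W_{j_0}$. Altogether, $|U_j|\le C(1+\tau)^{3/2}e^{\kappa\ell\omega^\rho}$ for every $j$, which implies the first estimate.

At $x=1$, put instead $\alpha_j=\operatorname{arsinh}(1/a_j)$, which is again decreasing. Then
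$$Q_j+e^{-\alpha_j}Q_{j-1}=e^{\alpha_j}\big(Q_{j-1}+e^{-\alpha_j}Q_{j-2}\big),$$
and by induction the left side is at least $e^{\alpha_1+\dots+\alpha_j}$. Together with $Q_{N-1}\le\frac12a_NQ_N$, this gives
$$\big(1+\tfrac12a_N\big)Q_N(1)\ge\exp\big(\ell I(N/\ell)-\ell I(1/\ell)\big).$$
Since $\ell I(1/\ell)\le C\log\ell$, the second estimate follows for $N\le\ell^{1+\sigma}+2$. It extends to larger $N$, because $Q_{N+2}(1)\ge Q_N(1)$ and because $\ell-\ell I(N/\ell)\le C$ for $N\ge\ell^{1+\sigma}$. ∎

We can now state the upper bound. It holds for every Gevrey reference, with $T$ and $L$ independent.

**Theorem 8.** *Let $L\ge7/\kappa$, let $N\ge2$ be even, and let $Q=Q_N$ be given by (11) with $\ell=L-5/\kappa$. Then every reference of duration $T$ with $\|y\|_L<\infty$ satisfies*
$$J(u_Q)\le T\,L^C\,\|y\|_L\,e^{-L\,I(N/L)}.$$
*The input $u_Q$ uses only $y,\ddot y,\dots,y^{(N)}$. If $\gamma<2$, the same bound without the factor $T$ holds for the exact rest-to-rest input $\tilde u_Q$.*

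*Proof.* Apply Lemma 6, with $\ell+1$ in place of $\ell$, to the estimates of Lemma 7. Then use $\ell I(N/\ell)\ge\ell I(N/L)\ge LI(N/L)-5/\kappa$. ∎

The next theorem shows that no other choice of coefficients gives a better exponent. The competing formulas may contain odd derivatives, may depend on $T$, and need not be related to the formal series.

**Theorem 9.** *Let $y$ be the standard reference, and let $N=N(T)$ be even with $N/L\to\nu\in(0,\infty]$. Then*
$$\inf_{\beta_0,\dots,\beta_N\in\mathbb R}J\Big(\sum_{k=0}^N\beta_ky^{(k)}\Big)=e^{-(I(\nu)+o(1))L}.$$

*Proof.* The upper bound follows from Theorem 8 and Lemma 2. For $\nu=\infty$, the lower bound follows from Lemmas 5 and 2.

Let $\nu<\infty$. Suppose that, for some $\alpha>0$ and along a sequence $T\to\infty$, polynomials $P$ of degree at most $N$ satisfy $J(P(\partial_t)y)\le e^{-\alpha L}$. We have to show that $\alpha\le I(\nu)$. The entire function $\Psi=ZP-D$ satisfies $\Psi\hat y=D\hat e$. Hence
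$$|\Psi(s)Y(s)|\le\frac{|sD(s)|}{\operatorname{Re}s}\,e^{-\alpha L}\quad(\operatorname{Re}s>0),\qquad\Psi(p)=-D(p)\ne0.\tag{12}$$

First we bound $P$. The disc $\Delta=\{|x-3|\le1\}$ contains no zero of $Z(px)$, so $|P|\le C(1+1/|Y|)$ there. By Lemma 2, the mean of $\log|P(px)|$ over $\Delta$ is at most $CL$. For every $\zeta\in\mathbb C$, the mean of $\log|x-\zeta|$ over $\Delta$ is at least $\log(1+|\zeta|)-C$, while $|x-\zeta|\le(1+|\zeta|)(1+|x|)$ everywhere. Factorizing $P$, we conclude that
$$\log|P(px)|\le CL+N\log(1+|x|),\qquad x\in\mathbb C.$$

The subharmonic functions $L^{-1}\log|\Psi(px)|$ are thus locally uniformly bounded above on $\mathbb C$, and they tend to $0$ at $x=1$. Let $v$ be a limit provided by the compactness theorem. The functions $Z$ and $D$ do not depend on $T$. So the last bound, (12) and Lemma 2 give
$$v(1)\ge0,\qquad v(x)\le C+\nu\log(1+|x|),\qquad v(x)\le\operatorname{Re}x^\rho-\alpha\quad(\operatorname{Re}x>0).$$
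The two upper bounds hold first almost everywhere, and then everywhere by the sub-mean value property. Averaging over small discs around $i\omega$ and using upper semicontinuity, we find $v(i\omega)\le\frac12(\kappa|\omega|^\rho-\alpha)+\frac12v(i\omega)$. Therefore
$$v(i\omega)\le\kappa|\omega|^\rho-\alpha,\qquad\omega\in\mathbb R.\tag{13}$$

Let $G(x)=\log|x+\sqrt{x^2+1}|\ge0$ be the Green function of $\mathbb C\setminus[-i,i]$ with pole at infinity, extended by zero to $[-i,i]$. Put
$$V(x)=\int_0^\nu G\big(x/(Bt)^\gamma\big)\,dt.$$
This function is continuous, and it is harmonic outside the segment $\Sigma=\{i\omega:|\omega|\le(B\nu)^\gamma\}$. It satisfies $V(x)\ge\nu\log|x|-C$ and $V(1)=I(\nu)$. Since $G(i\omega)=\operatorname{arcosh}|\omega|$ for $|\omega|\ge1$, (9) gives $V(i\omega)=\kappa|\omega|^\rho$ on $\Sigma$.

Thus $v-V$ is subharmonic and bounded above outside $\Sigma$, and by (13) it is at most $-\alpha$ on $\Sigma$. The point at infinity is removable, and the maximum principle gives $0\le v(1)\le I(\nu)-\alpha$. ∎

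**Corollary 10.** *For the standard reference, the infimum of $J$ over all inputs is $e^{-(1+o(1))L}$. The inputs $u_Q$ of Theorem 8 attain this rate whenever $N/L\to\infty$. For $\sigma>1$, so do the exact rest-to-rest inputs $\tilde u_Q$. No constant-coefficient formula with $O(L)$ derivatives attains it.*

*Proof.* Combine Lemmas 2 and 5 with Theorems 8 and 9, and use $I(\nu)<1$ for finite $\nu$. ∎

## 4 Two Established Summation Methods

In this section, we compare the optimal rate with the method used in [1] and with a method suggested there.

### 4.1 Least Term Summation and Truncation

Let $b_k(t)=h_ky^{(2k)}(t)$. The rule of [1] is $u(t)=S_{n_t}(t)$, where $n_t$ is the smallest integer $n\ge2$ with $|b_{n+1}(t)|>|b_n(t)|$. Near a zero of $y^{(4)}$ this rule can stop after a few terms, however large $T$ is. This excludes exponential accuracy.

**Theorem 11.** *Let $y$ be the standard reference. There is a number $\alpha=\alpha(\sigma)$ such that, for large $T$, every input that equals $S_{n_t}(t)$ wherever $n_t$ is defined satisfies $J(u)\ge cT^{-\alpha}$. For $\sigma=1.1$, one can take $\alpha=13/2$.*

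*Proof.* By Rolle's theorem, $\Phi_\sigma^{(4)}$ has at least three zeros in $(0,1)$. By symmetry, one of them, $\tau_*$, lies in $(0,\frac12)$.

Suppose that $\Phi_\sigma^{(2k)}(\tau_*)=0$ for all $k\ge2$. By analyticity, $\Phi_\sigma^{(4)}$ would be odd about $\tau_*$ on $(0,2\tau_*)$. All its derivatives would then vanish at $2\tau_*\in(0,1)$, which is impossible. So there is a smallest $k\ge3$ with $\Phi_\sigma^{(2k)}(\tau_*)\ne0$.

Consider the interval $|t-\tau_*T|\le\delta T^{5-2k}$. There we have $|b_k|\ge cT^{-2k}$, and $|b_j|\le C\delta T^{-2k}$ for $2\le j<k$. For a small fixed $\delta$, it follows that
$$\sum_{2\le j<k}|b_j|\le\tfrac12|b_k|.$$
In particular, $2\le n_t<k$ on this interval. By (6) and Fourier inversion,
$$\|u^*-S_k\|_{L^\infty}\le C\int_{\mathbb R}|\omega|^{2k+1}\,\big|\widehat{\Phi_\sigma'}(iT\omega)\big|\,d\omega\le CT^{-2k-2}.$$
Hence $|u-u^*|\ge cT^{-2k}$ on the interval, and Lemma 4 gives $J(u)\ge cT^{5/2-3k}$.

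It remains to find a zero with $k=3$ when $\sigma=1.1$. Put $v=1-2\tau$ and $r=v^2$, so that $e^{-g(\tau)}=f(r):=\exp(-4^\sigma(1-r)^{-\sigma})$. With $b=r/(1-r)$ and $\eta=\sigma(4+4b)^\sigma$, we have
$$f^{(j)}=f\,\eta\,(1-r)^{-j}R_j(\eta),\qquad R_1=-1,\qquad R_{j+1}=(j+\sigma-\eta)R_j+\sigma\eta R_j'.$$
Explicitly,
$$\begin{aligned}R_2&=\eta-2.1,\\ R_3&=-\eta^2+6.3\eta-6.51,\\ R_4&=\eta^3-12.6\eta^2+39.27\eta-26.691,\\ R_5&=-\eta^4+21\eta^3-131.25\eta^2+270.165\eta-136.1241.\end{aligned}$$
For $0<v<1$, the third and fifth derivatives of $f(v^2)$ are positive multiples of
$$3R_2+2bR_3\qquad\text{and}\qquad15R_3+20bR_4+4b^2R_5 .$$
The first expression exceeds $0.4$ at $b=0.47$, where $\eta=7.7216\ldots$, and is below $-0.2$ at $b=0.48$, where $\eta=7.7794\ldots$. So it has a zero in between.

On $7.7\le\eta\le7.8$, the polynomials $R_3,R_4,R_5$ are monotone and satisfy $R_3<-17$, $R_4<0$ and $R_5<251$. At the zero, the second expression is therefore less than $-255+232<0$. Thus $k=3$. ∎

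One may try to repair the rule by choosing the truncation order more carefully. This gives exponential accuracy, but the exponent $\kappa<1$ is the limit, in the following two senses.

**Theorem 12.** *Let $L$ be given by (1).*

*(a) For the standard reference, $\inf_{n\ge0}J(S_n)=e^{-(\kappa+o(1))L}$.*

*(b) For every $\delta>0$ and all large $T$, there is a reference of duration $T$ with $\|y\|_L=1$ and $y(T)=0$ for which every input of the form $u(t)=S_{n(t)}(t)$ satisfies $J(u)\ge e^{-(\kappa+\delta)L}$. The function $n(t)$ is arbitrary.*

*Proof.* (a) For the upper bound, take $Q=x^{2n}$ and $\ell=2n\gamma/\kappa$, with $n$ maximal subject to $\ell\le L-1$. The function $\omega^{2n}e^{-\kappa\ell\omega^\rho}$ is largest at $\omega=1$. So Lemma 6 applies with $A=e^{-\kappa\ell}$ and gives $J(S_n)\le CTe^{-\kappa L}$.

For the lower bound, the identity $H\hat e=(H_n-H)\hat y$ gives
$$|H-H_n|\,|Y|\le\frac{|sH|}{\operatorname{Re}s}\,J(S_n),\qquad0<\operatorname{Re}s<2.$$
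By (6), $(H-H_n)/x^{2n+2}$ tends to $r_0/(1-x^2)$ as $n\to\infty$, uniformly near $x=i$. So, for all large $n$, $|H-H_n|\ge c$ at the points near $i$ with $|x|\ge1$. The finitely many remaining functions $H-H_n$ have isolated zeros.

Hence every neighbourhood of $i$ contains a closed disc $\Delta\subset\{\operatorname{Re}x>0,\ |x|>1\}$ on which $|H-H_n|\ge c$ for all $n$. By Lemma 2,
$$\inf_nJ(S_n)\ge c\max_{x\in\Delta}|Y(px)|\ge\exp\Big(-L\max_{x\in\Delta}\operatorname{Re}x^\rho-o(L)\Big).$$
Shrinking the neighbourhood gives the claim, since $\operatorname{Re}i^\rho=\kappa$.

(b) By the same argument, there is $\omega_*>1$ with $\kappa\omega_*^\rho<\kappa+\delta$ and $\inf_n|(H-H_n)(ip\omega_*)|>0$. Let $\chi$ be a cutoff of Gevrey order $\gamma'\in(1,\gamma)$ that is supported in $[0,1]$ and equals $1$ on $[\frac13,\frac23]$. Then $|\hat\chi(i\omega)|\le C\exp(-c|\omega|^{1/\gamma'})$. Take
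$$y(t)=\chi(t/T)\cos(p\omega_*t).$$
From $L|\omega|^\rho\le L\omega_*^\rho+C|T(\omega\mp\omega_*)|^\rho$ we obtain $\|y\|_L\le CTe^{\kappa L\omega_*^\rho}$.

By Lemma 3 and Cauchy's estimate, $H$ is Lipschitz on the imaginary axis. So $u^*=H(ip\omega_*)y+O(1/T)$ uniformly. On $[T/3,2T/3]$ we have $S_n=H_n(ip\omega_*)y$ for every $n$, and therefore
$$|u-u^*|\ge c|\cos(p\omega_*t)|-C/T.$$
Lemma 4 gives $J(u)\ge c$ for large $T$. Dividing $y$ by $\|y\|_L$ completes the proof. ∎

For the references in (b), Theorem 8 with $N/L\to\infty$ still gives the error bound $e^{-(1+o(1))L}$. Thus, in the worst case over $\|y\|_L\le1$, averaging the partial sums is exponentially more accurate than any rule that selects one of them.

### 4.2 Approximate $k$-Sums

The approximate $k$-sum of [5], [6] is the mean (7) with the weights
$$q_n=\frac{\xi^n}{\Gamma(1+n/k)},\qquad0\le n\le n_0,$$
where $k,\xi>0$ are tuning parameters. Lemma 6 shows how to choose them.

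**Theorem 13.** *Let $y$ be the standard reference, let $T$ be large, and fix $0<k<\rho/2$. Put*
$$\beta=\frac{\rho}{2k},\qquad\kappa_k=\frac{\kappa}{(\cos\pi k)^\beta},\qquad\xi=\big(\beta\kappa_k(L-1)\big)^{1/k}.$$
*For all sufficiently large $n_0$, depending on $T$ and $k$, the approximate $k$-sum satisfies $J\le CTe^{-\kappa_kL}$. Here $\kappa_k>\kappa$, and $\kappa_k\to1$ as $k\to\rho/2$.*

*Proof.* Since $1/k>2$, the asymptotic expansion of the Mittag-Leffler function $E(r)=\sum_nr^n/\Gamma(1+n/k)$ [14, Section 18.1] gives, for $r\ge0$,
$$ce^{r^k}\le E(r)\le Ce^{r^k},\qquad|E(-r)|\le Ce^{r^k\cos\pi k}.$$
Put $\ell=L-1$ and $Q(x)=E(\xi x^2)$. Then $Q(1)\ge ce^{\beta\kappa_k\ell}$. With $X=|\omega|^{2k}\cos\pi k$, we also have
$$|Q(i\omega)|\,e^{-\kappa\ell|\omega|^\rho}\le Ce^{\kappa_k\ell(\beta X-X^\beta)}\le Ce^{(\beta-1)\kappa_k\ell}.$$

On the imaginary axis, the Taylor polynomials of $Q$ are dominated by $Q(|\omega|)$, which is $o(e^{\kappa\ell|\omega|^\rho})$ as $|\omega|\to\infty$ because $2k<\rho$. They therefore converge to $Q$ uniformly with respect to the weight $e^{-\kappa\ell|\omega|^\rho}$. For large $n_0$ they satisfy the hypothesis of Lemma 6 with $A/Q(1)\le Ce^{-\kappa_k\ell}$, and Lemma 2 completes the proof. ∎

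For large $T$, these sums thus improve on the least term rule and on every time-independent truncation. By Corollary 10, the exponent they approach cannot be improved by any other summation method that produces an input.

**Remark 14.** The comparisons above are asymptotic, and the constants have not been optimized. They do not rank the methods at a given moderate transition time, such as the value $T=5$ simulated in [1]. The lower bound of Lemma 5 is explicit and holds for every $T$.
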